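# The Price of a Safe Lunch on the Pathwise Discrete Lipschitz Class with a Narrow Codomain

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Chen showed that a suitably tuned subthreshold-seeker visits, in expectation, at least as many good points as random search on every discrete Lipschitz function. In experiments, they also found that subthreshold-seekers locate the minimum of a random Lipschitz function on a path sooner. We determine how far a guarantee on every function can be combined with a speed-up on average, when both concern the best value found. The path has $n$ vertices, the Lipschitz constant is fixed, and the values lie in $\{0,\dots,m\}$ with $\ln^3 n\le m\le n^{1/6}$. On a uniformly random function, random search needs $\Theta(m^3)$ evaluations on average, and the best algorithm needs $m$, up to polylogarithmic factors in $n$. Among algorithms that stochastically dominate random search on every function of the class, we prove that the optimal mean time is $\min\{m^3,\,n^{2/7}m^{3/7}\}$, again up to polylogarithmic factors. If moreover $m=o(n^{1/9})$, a No-Free-Lunch theorem holds: no such algorithm saves even a fixed fraction of the mean time of random search.

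## 1 Introduction

By the No-Free-Lunch (NFL) theorem [1], non-repeating black-box algorithms cannot be told apart by their average performance over all functions. The conclusion holds precisely for classes closed under permutation [2], which leaves room for good algorithms on structured classes. Building on the seekers of Christensen and Oppacher [3] and of Whitley and Rowe [4], Jiang and Chen [5] exhibited two kinds of free lunch on the discrete Lipschitz class. The first is a theorem. For every function and every budget, a subthreshold-seeker whose threshold is low enough for that function visits at least as many good points as random search in expectation. The second is experimental. On uniform samples from the pathwise discrete Lipschitz class (PDLC), subthreshold-seekers reach the minimum about two to six times sooner than random search.

These findings use different performance measures. The natural strengthening is a single algorithm whose best value is never stochastically worse than that of random search, and which reaches the minimum much sooner on average.

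Each half of this requirement has been studied. Malherbe and Vayatis [6] proved that LIPO, which samples uniformly among the points not yet excluded by the Lipschitz condition, dominates pure random search. Bousquet et al. [7] observed that randomly shifted low-discrepancy designs lack this property. Search on random one-dimensional functions, with no guarantee on other functions, was analyzed by Hajek [8], Odlyzko [9], Calvin et al. [10], and Grill et al. [11]. The cost of matching a baseline has been studied in online learning [12]. We know of no earlier determination of the average optimization time compatible with dominating random search.

We determine this time for a PDLC with $n$ points, a fixed Lipschitz constant, and values in $\{0,\dots,m\}$, where $\ln^3n\le m\le n^{1/6}$. Up to polylogarithmic factors in $n$, the mean times are as follows.

| algorithm | $m\le n^{1/9}$ | $m\ge n^{1/9}$ |
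|---|---|---|
| random search | $m^3$ | $m^3$ |
| best dominating algorithm | $m^3$ | $n^{2/7}m^{3/7}$ |
| best unrestricted algorithm | $m$ | $m$ |

For $m=o(n^{1/9})$, the first two rows agree up to a factor $1+o(1)$. Exclusion alone yields no asymptotic gain anywhere in the table, since $O(m^3)$ evaluations exclude only $O(m^4)=o(n)$ points. The optimal rate is attained by a subthreshold-seeker combined with stratified sampling.

As in the Almost-NFL theorem of Droste et al. [13], our lower bounds hide a new optimum inside a given function. The difficulty is that the Lipschitz condition surrounds this optimum with slopes that could reveal it. We show that most points of these slopes are camouflaged by the ordinary values of a random function, so that looking for them costs more than it returns.

Section 2 fixes the terminology, and section 3 describes a random member of PDLC. The lower bounds are proved in section 4 and the matching algorithm is given in section 5. Section 6 concludes.

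## 2 A brief review of the framework

**Definition 1** (PDLC [5])**.** *Let $\mathcal X=\{1,\dots,n\}$, $\mathcal Y=\{0,\dots,m\}$, and let $K$ be a positive integer. Define*
$$\mathcal L:=\{f:\mathcal X\to\mathcal Y \mid |f(x+1)-f(x)|\le K\text{ for }1\le x<n\}.$$

**Definition 2** (Algorithms and optimization time)**.** *An* algorithm *chooses the next unvisited point as a function of the trace so far and of a random seed independent of $f$. It may depend on $n,m,K$, and it is defined on all traces with values in $\mathcal Y$. Random search, $RS$, chooses an unvisited point uniformly at random (u.a.r.). Let $T(A,f)$ be the first step at which $A$ evaluates a minimizer of $f$. The* mean time *$\bar T(A)$ is $E[T(A,f)]$ for $f$ uniform in $\mathcal L$.*

**Definition 3** (Domination)**.** *$A$* dominates *random search if, for all $f\in\mathcal L$, $y\in\mathcal Y$, and $t\le n$, it sees a value at most $y$ within $t$ steps with at least the probability that $RS$ does.*

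The algorithms we construct may repeat evaluations. Skipping the repetitions makes them non-repeating and can only advance the first visit to any set.

Throughout, $K$ is fixed, $n$ is sufficiently large, and
$$\ln^3n\le m\le n^{1/6}. \tag{1}$$
We write
$$\lambda:=\lceil\ln n\rceil,\qquad w:=m^2\lambda^2,\qquad \tau:=\min\{m^3,\,n^{2/7}m^{3/7}\},\qquad \bar y:=1+\min\{y,m-y\}.$$
Positive constants $c,C$, and those implicit in $O$, $\Theta$, and $\asymp$, depend only on $K$ unless stated otherwise. *Overwhelming probability* means $1-n^{-\omega(1)}$. A *zero* is a point with value $0$.

## 3 Random functions in PDLC

### 3.1 A stationary model

A uniform member of $\mathcal L$ is a random walk confined to $\mathcal Y$, which we describe through the classical Doob transform. Let $P$ be the matrix on $\mathcal Y$ with entries $1/(2K+1)$ where $|y-y'|\le K$ and $0$ elsewhere. Let $\mu$ be its largest eigenvalue and $\varphi$ the corresponding positive unit eigenvector. Set
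$$\nu(y):=\varphi(y)^2,\qquad R(y,y'):=\frac{P(y,y')\varphi(y')}{\mu\,\varphi(y)}.$$
Let $(F(x))_{x\in\mathbb Z}$ be the stationary, reversible Markov chain with kernel $R$ and marginal $\nu$. Its restriction to $\mathcal X$ equals $f\in\mathcal L$ with probability proportional to $\varphi(f(1))\varphi(f(n))$. Hence this *stationary law* and the uniform law agree conditionally on $f(1)$ and $f(n)$.

**Lemma 4** (Estimates for the chain)**.**

1. *$\nu(y)\asymp\bar y^2/m^3$.*
2. *Conditioning on values of $F$ at distance at least $w$ from a finite interval changes the probability of each configuration on that interval by a factor within $1\pm n^{-3}$.*
3. *$R^k(y,z)\le C\bar z^2/\min\{k,m^2\}^{3/2}$ for all $k\ge1$.*
4. *Started at $y$, the chain visits $0$ within $8w$ steps with probability at most $C/\bar y+C\lambda^2/m$.*
5. *An event of probability $p$ under the stationary law has probability at most $C\sqrt p$ under the uniform law. The event may also involve an independent seed.*

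*Proof.* Let $\chi(\alpha):=(2K+1)^{-1}\sum_{|j|\le K}\cos j\alpha$. For $a\in\{1,K\}$, put $\alpha_a:=\pi/(m+2a)$ and $\psi_a(y):=\sin(\alpha_a(y+a))$. At the integers outside $\mathcal Y$ and within distance $K$ of it, $\psi_1\le0\le\psi_K$. Therefore, on $\mathcal Y$,
$$P\psi_1\ge\chi(\alpha_1)\psi_1,\qquad P\psi_K\le\chi(\alpha_K)\psi_K,\qquad \psi_1\asymp\psi_K\asymp\bar y/m. \tag{2}$$
It follows that $\chi(\alpha_1)\le\mu\le\chi(\alpha_K)$. In particular, $\mu^{-m^2}\le C$.

The matrix $P$ is a principal submatrix of the circulant of order $m+K+1$ with eigenvalues $\chi(2\pi j/(m+K+1))$. By interlacing, the other eigenvalues of $P$ lie between $-1+2/(2K+1)$ and $\chi(2\pi/(m+K+1))$. Expanding $\chi$ at $0$ shows that their absolute values are at most $\mu e^{-c/m^2}$.

Since $\chi(\alpha_K)/\chi(\alpha_1)=1+O(m^{-3})$, (2) gives $\mu^{-k}P^k\psi_1\asymp\psi_1$ for $k=m^3$. The left side also equals $\langle\psi_1,\varphi\rangle\varphi+O(\sqrt m\,e^{-cm})$. After normalization we obtain $\varphi(y)\asymp\bar y/m^{3/2}$, which is part 1.

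The spectral expansion now gives $|R^k(y,z)/\nu(z)-1|\le Cm^3e^{-ck/m^2}$, which is $n^{-\omega(1)}$ for $k\ge w$. Consider a configuration $(y_0,\dots,y_d)$ on an interval. Conditioning on the values $a,b$ at distance $w$ on its two sides multiplies its probability by
$$\frac{R^w(a,y_0)\,R^w(y_d,b)}{\nu(y_0)\,R^{2w+d}(a,b)}=1\pm n^{-\omega(1)}.$$
The Markov property gives part 2.

For part 3 we use two standard facts about the walk on $\mathbb Z$ with steps uniform in $\{-K,\dots,K\}$ [14, Chapters 2 and 5]. Its point probabilities after $k$ steps are at most $C/\sqrt k$. Started at $y\ge0$, it stays nonnegative for $k$ steps with probability at most $C(y+1)/\sqrt k$. Split a path into three nearly equal parts. Apply the first fact to the middle part, and the second, with the nearer boundary, to the first part and the reversed last part. This gives $P^k(y,z)\le C\bar y\bar z/k^{3/2}$, and hence part 3 for $k\le m^2$. The bound is uniform in $y$, so it persists for larger $k$.

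The $P$-weights of the paths from $y$ stopped at their first visit to $0$ sum to at most one. A visit within $m^2$ steps thus has probability at most $\mu^{-m^2}\varphi(0)/\varphi(y)\le C/\bar y$. By part 3, the remaining steps contribute at most $Cw/m^3$. This proves part 4.

Finally, the density of the uniform law with respect to the stationary law is proportional to $1/(\varphi(F(1))\varphi(F(n)))$. By parts 1 and 2, this variable has mean $\asymp m$ and second moment $\asymp m^2$. The Cauchy–Schwarz inequality gives part 5. □

### 3.2 Typical functions and local search

**Lemma 5** (Typical functions)**.** *Under either law, $f$ has the following properties with overwhelming probability. We call such an $f$* typical.

1. *Each value $y$ is taken $(1\pm1/\lambda)\,n\nu(y)$ times.*
2. *$|f(x)-f(x')|\le\lambda\sqrt{|x-x'|}$ whenever $|x-x'|\le m^2$.*
3. *For all $h\in\mathcal Y$, each arithmetic progression with difference $d$ and diameter at most $m^2$ has at most $C\lambda^2(1+h^2/d)$ points with value at most $h$.*
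4. *Every $m^3\lambda^4$ consecutive points include a zero.*

*Proof.* By Lemma 4(5) it suffices to treat $F$. Each property is a conjunction of polynomially many events, so we consider one event at a time.

For property 1, divide $\mathcal X$ into residue classes modulo $w$. By Lemma 4(2), the law of $F$ on a class is at most twice the law of independent samples from $\nu$. The expected count of $y$ in a class is at least $cn/(wm^3)\ge cn^{1/6}/\lambda^2$, and the Chernoff bound applies.

For property 2, we have $R^k\le CmP^k$ when $k\le m^2$. Hoeffding's inequality [15] bounds the failure probability by $Cm\exp(-\lambda^2/(2K^2))$.

For property 3, condition on $F$ up to any point of the progression. By Lemma 4(3), the expected number of later points with value at most $h$ is at most
$$\sum_{i\ge1}\min\{1,\;C(h+1)^3(id)^{-3/2}\}\le C'(1+h^2/d)=:H.$$
There are thus $\lceil2H\rceil$ further such points with probability at most $1/2$. By the strong Markov property, the total exceeds $\lambda^2\lceil2H\rceil$ with probability at most $2^{-\lambda^2}$.

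For property 4, a window of $m^2$ points has at least $c/m$ zeros in expectation. Given that it has one, it has at most $C$ in expectation, by the last display with $h=0$ and $d=1$. It therefore contains a zero with probability at least $c/m$. An interval of $m^3\lambda^4$ points contains at least $m\lambda^2/3$ such windows at mutual distance at least $w$. By Lemma 4(2), none has a zero with probability at most $2e^{-c\lambda^2}$. □

Our local search is a simple form of the dyadic refinement used for Brownian motion in [10, 11].

**Algorithm 1** (Descent)**.** The length $s$ is a power of two.

```
procedure DESCENT(x, s)
    D ← {x}; evaluate x
    for d = s, s/2, ..., 2 do
        D ← {v, v + d/2 : v ∈ D and f(v) ≤ λ√d} ∩ X
        evaluate the points of D
    end for
end procedure
```

**Lemma 6.** *Let $f$ be typical and $s\le m^2$. Then $\mathrm{DESCENT}(x,s)$ uses $O(\lambda^5)$ evaluations and evaluates every zero in $[x,x+s)$. This interval contains a zero for at least $cns/(m^3\lambda^2)$ points $x\in\mathcal X$.*

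*Proof.* If $[v,v+d)$ contains a zero, then $f(v)\le\lambda\sqrt d$ by property 2, so both halves are retained. By property 3, only $O(\lambda^4)$ points pass the test in each of the $O(\lambda)$ rounds. By property 1 and (1), at least $cn/m^3$ zeros lie in $[s,n]$. Each belongs to $s$ of the intervals, while each interval has $O(\lambda^2)$ zeros by property 3. □

**Corollary 7** (Mean times without a constraint)**.** *Under (1), $\bar T(RS)=(1+o(1))/\nu(0)=\Theta(m^3)$, and some algorithm has mean time $O(m\lambda^9)$.*

*Proof.* Events whose complements have overwhelming probability contribute $o(1)$, because $T\le n$. With $N$ minimizers, random search takes $(n+1)/(N+1)$ steps in expectation, so property 1 gives the first claim. For the second, let $s$ be the largest power of two not exceeding $m^2$. Run DESCENT from $m\lambda^4$ independent uniform points, and then visit the rest of $\mathcal X$. On a typical function, all these descents fail with probability at most $e^{-c\lambda^2}$. □

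## 4 PDLC and dominating algorithms

### 4.1 Crowded evaluations

Let $x_1,x_2,\dots$ be the points evaluated in a run. Call $x_j$ *crowded* if it is within distance $8w$ of an earlier point, and *isolated* otherwise. Let $\Gamma_t$ count the crowded points among the first $t$. We show that fast optimization requires crowded evaluations, and then that domination limits their number.

**Lemma 8** (Crowding is necessary)**.** *For any algorithm run on $F$, the probability of evaluating a zero within $t$ steps is at most*
$$\frac{Ct}{m^3}+\frac{C\lambda^2}{m}\,t^{1/3}\,(E[\Gamma_t])^{2/3}.$$

*Proof.* Cut $\mathbb Z$ at the points of an independent, uniformly random residue class modulo $8w$. A *stretch* is an open interval between consecutive cuts. Its *core* consists of the points at distance at least $2w$ from both cuts. The first zero evaluated lies in a core with probability at least $1/2$. It therefore suffices to fix the cuts and bound the probability of evaluating a zero in a core. All visits below refer to the first $t$ steps.

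Fix a stretch $U$, and condition on the seed and on $F$ outside $U$. This determines whether $U$ is visited and, if so, the first point $x$ evaluated there. The value $F(x)$ then determines whether $U$ is visited twice. Let $Z_U$ be the conditional probability, given also $F(x)$, that the core contains a zero. Put $Z_U=0$ if $U$ is not visited. By Lemma 4(2),
$$Prob\{\text{a zero in the core of }U\text{ is evaluated}\}\le2\nu(0)\,Prob\{U\text{ visited}\}+E\big[Z_U\mathbf 1\{U\text{ visited twice}\}\big].$$

If $x$ is at distance less than $w$ from a cut, it is at distance more than $w$ from the core, so $Z_U\le Cw\nu(0)\le C\lambda^2/m$. Otherwise, apply Lemma 4(2) to the part of $U$ at distance at least $w$ from the cuts. Then $F(x)=y$ has probability at most $2\nu(y)$. By Lemma 4(4) and reversibility, it implies $Z_U\le C/\bar y+C\lambda^2/m$. Since $\sum_y\nu(y)/\bar y^3\le C\lambda/m^3$, in both cases
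$$E[Z_U^3]\le C\lambda^6m^{-3}\,Prob\{U\text{ visited}\}.$$
At most $t$ stretches are visited, and at most $\Gamma_t$ are visited twice. Summing over $U$ and applying Hölder's inequality with exponents $3$ and $3/2$ completes the proof. □

For an algorithm $A$, let $A^+$ simulate $A$ while reporting each observed $0$ as $1$. Running $A^+$ on $f$ amounts to running $A$ on $f^+:=\max\{f,1\}\in\mathcal L$. On any $f$, the algorithms $A$ and $A^+$ evaluate the same points up to and including the first zero.

**Lemma 9** (Domination limits crowding)**.** *Suppose that $A$ dominates random search. For all $t\le n$ and all integers $\ell\ge16w$, the run of $A^+$ on $F$ satisfies*
$$E[\Gamma_t]\le\frac{8t^2\ell}{n}+Ct\Big(\frac m\ell\Big)^{3/2}.$$
*There is a constant $C_0$ such that the second term can be omitted when $\ell\ge C_0m^3$.*

*Proof.* Call this run, $x_1,\dots,x_t$, the *reference run*. Put $q:=1-1/\ell$ and $\Phi:=\sum_iq^{g_i}$, where the $g_i$ are the distances between consecutive points of the sorted set $\{x_1,\dots,x_t\}$. Let $d_j$ be the distance from $x_j$ to the nearest other point of this set. Since $q^{8w}\ge1/2$,
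$$\sum_jq^{d_j}\le2\Phi,\qquad\Gamma_t\le4\Phi. \tag{3}$$

Let $L$ be an independent geometric variable with $Prob\{L>k\}=q^k$, so that $E[L]=\ell$ and $E[L^2]\le2\ell^2$. For $a\in\mathbb Z$, define
$$I_a:=\{a,\dots,a+L-1\},\qquad f_a(x):=\min\{F^+(x),\,\mathrm{dist}(x,I_a)\}\quad(x\in\mathcal X).$$
Then $f_a\in\mathcal L$, and its zero set is $I_a\cap\mathcal X$. Use the same seed in all runs. Call $a$ *successful* if $A$, run on $f_a$, enters $I_a$ within $t$ steps.

Random search hits a set of $s$ points within $t$ steps with probability at least $ts/n-(ts/n)^2/2$. Moreover, $\sum_a|I_a\cap\mathcal X|=nL$ and $\sum_a|I_a\cap\mathcal X|^2\le nL^2$. Domination therefore gives
$$E[\#\{\text{successful }a\}]\ge t\ell-t^2\ell^2/n. \tag{4}$$

For successful $a$, there is a first $j\le t$ with $f_a(x_j)\ne F^+(x_j)$. At this step the run on $f_a$ observes $y:=\mathrm{dist}(x_j,I_a)\in\{0,\dots,m-1\}$. Given $x_j$ and $L$, each $y\ge1$ corresponds to two values of $a$. Fix a positive integer $h$, and divide the successful $a$ into four kinds.

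*First kind: $y=0$.* The number of $a$ for which $I_a$ meets the reference run is $L+\sum_i\min\{L,g_i\}$. Its expectation is $t\ell-\ell E[\Phi]$.

*Second kind: $y\ge1$ and $x_j$ is crowded.* There are at most $2m\Gamma_t\le8m\Phi$ of these.

*Third kind: $x_j$ is isolated and $1\le\min\{y,m-y\}<h$.* There are at most $4(h-1)t$ of these.

*Fourth kind: $x_j$ is isolated and $\min\{y,m-y\}\ge h$.* Define the *$(j,y)$-run* as the run of $A$ on $F^+$ with the answer at step $j$ replaced by $y$. Let $\mathcal E_{j,y}$ be the event that $x_j$ is isolated and that the $(j,y)$-run, at some step in $(j,t]$, chooses a point within distance $L+w$ of $x_j$.

The run on $f_a$ follows the $(j,y)$-run up to and including its next choice of a point at distance less than $m$ from $I_a$. As $a$ is successful, this choice occurs by step $t$. The chosen point is within $L+2m\le L+w$ of $x_j$, so $\mathcal E_{j,y}$ holds. Hence the number of $a$ of this kind is at most $2\sum_j\sum_{y=h}^{m-h}\mathbf 1\{\mathcal E_{j,y}\}$.

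For fixed $x$, the event $\mathcal E_{j,y}\cap\{x_j=x\}$ is determined by the seed, by $L$, and by $F$ outside $[x-w,x+w]$. Indeed, the earlier points must avoid this interval, the answer at $x$ is prescribed, and the event is decided as soon as a later point of the interval is chosen. By Lemma 4(1) and (2), conditionally on this event, $F(x)=y$ has probability at least $ch^2/m^3$. When $F(x_j)=y$, the $(j,y)$-run is the reference run. Consequently,
$$Prob\{\mathcal E_{j,y}\}\le\frac{Cm^3}{h^2}\,Prob\{F(x_j)=y,\ d_j\le L+w\}.$$
The events on the right are disjoint for different $y$. Given the reference run, $L\ge d_j-w$ has probability at most $q^{d_j-w-1}\le2q^{d_j}$. By (3), the expected number of $a$ of the fourth kind is at most $C_1m^3h^{-2}E[\Phi]$ for a constant $C_1$.

Comparing the four bounds with (4) yields
$$\big(\ell-8m-C_1m^3/h^2\big)E[\Phi]\le t^2\ell^2/n+4(h-1)t.$$
Take $C_0:=4C_1$ and $h:=\lceil\sqrt{C_0m^3/\ell}\,\rceil$. The coefficient on the left is then at least $\ell/2$. Also $h-1\le\sqrt{C_0m^3/\ell}$, and $h=1$ when $\ell\ge C_0m^3$. Both claims follow from (3). □

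### 4.2 Lower bounds on the mean time

**Theorem 10** (Lower bound under domination)**.** *Fix $K$ and assume (1). Every algorithm has mean time at least $cm/\lambda^2$. Every algorithm $A$ that dominates random search satisfies*
$$\bar T(A)\ge\frac{c}{\lambda^2}\min\{m^3,\,n^{2/7}m^{3/7}\}.$$

*Proof.* Let $A$ dominate random search, and put $\ell:=\lceil\tau\rceil$. Either $\tau=m^3$, or $m\ge n^{1/9}$ and $\tau\ge m^{15/7}$. In both cases (1) gives $\ell\ge16w$. Since $\ell^{7/2}\le Cnm^{3/2}$, we have $\ell^2/n\le C(m/\ell)^{3/2}$. Lemma 9 thus gives $E[\Gamma_t]\le Ct(m/\ell)^{3/2}$ for $t\le\ell$.

By Lemma 8, $A^+$, and hence $A$, evaluates a zero of $F$ within $t$ steps with probability at most $C\lambda^2t/\tau$. Take $t:=\lfloor c'\tau/\lambda^2\rfloor$ with $c'$ small. By Lemma 4(5), the probability under the uniform law is at most $1/3$. The minimum is $0$ with overwhelming probability, so $T(A,f)>t$ with probability at least $1/2$.

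For an arbitrary algorithm, substitute $\Gamma_t\le t$ in Lemma 8 and conclude in the same way with $t:=\lfloor c'm/\lambda^2\rfloor$. □

Below the ninth root, even the leading constant cannot be improved. In a slightly smaller range, it suffices that the algorithm never loses in expected time, the criterion used for each instance in the sampling test of [5].

**Theorem 11** (NFL for algorithms that never lose)**.** *Fix $K$ and let $m\ge\ln^3n$. Then $\bar T(A)=(1-o(1))\,\bar T(RS)$ under either of the following conditions:*

1. *$m^9=o(n)$, and $A$ dominates random search;*
2. *$m^9\ln^4n=o(n)$, and $E[T(A,f)]\le E[T(RS,f)]$ for every $f\in\mathcal L$.*

*Proof.* Either condition gives $\bar T(A)\le\bar T(RS)$. For the converse, fix $a\ge1$ and put $t:=\lceil a/\nu(0)\rceil$. Implicit constants may depend on $a$. We first show that, under the uniform law, the run of $A^+$ satisfies
$$Prob\{\Gamma_t\ge1\}=o(1). \tag{5}$$

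Under condition 1, Lemma 9 with $\ell=\lceil C_0m^3\rceil$ gives $E[\Gamma_t]=O(m^9/n)$ under the stationary law. Lemma 4(5) then gives (5).

Under condition 2, fix a typical $f$ and put $G:=m^3\lambda^4$. Choose a residue class modulo $4G$ u.a.r. For each $v\in[4G,n-4G]$ in this class, cut $\mathcal X$ immediately before the first zero at or after $v$. This produces $M$ pieces with lengths between $G$ and $9G$. Two given points within distance $8w$ are separated with probability at most $(G+8w)/(4G)\le1/2$. It therefore suffices to fix the cuts and show that $p=o(1)$ uniformly, where $p$ is the probability that two of the first $t$ points of $A^+$ share a piece.

Let $S$ be the union of $k:=\lfloor M/(2t)\rfloor$ pieces chosen u.a.r., and note that $k\to\infty$. Let $f_S$ equal $0$ on $S$ and $f^+$ elsewhere. Both points at a cut have $f^+$-value at most $K$, so $f_S\in\mathcal L$.

Number the pieces in the order in which $A^+$ first visits them on $f$, and let $i^*$ be the number of the first chosen piece. This variable is independent of the run, has mean $(M+1)/(k+1)$, and is at least $t$ with probability at least $1/2$. The run of $A$ on $f_S$ follows the same points until it enters $S$. Thus $T(A,f_S)\ge i^*$, with strict inequality if $i^*\ge t$ and two of the first $t$ points share a piece. Hence
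$$E[T(A,f_S)]\ge\frac Mk\Big(1-\frac1k\Big)+\frac p2.$$
The size $|S|$ is at least $kG$, with mean $s:=kn/M$ and variance at most $81kG^2$. Therefore
$$E[T(RS,f_S)]\le E\Big[\frac n{|S|}\Big]=\frac ns\Big(1+E\Big[\frac{(|S|-s)^2}{s|S|}\Big]\Big)\le\frac Mk\Big(1+\frac{81}k\Big).$$
Condition 2 now gives $p\le164M/k^2=O(t^2G/n)=o(1)$, which proves (5).

Since $w\nu(0)=o(1)$, Lemmas 4(5) and 5 show that, with probability $1-o(1)$, the function has a zero but has none within distance $w$ of $1$ or $n$. Condition on the seed, on $f(1)$ and $f(n)$, and on the trace so far. By Lemma 4(2), an isolated point at distance at least $w$ from both ends is a zero with probability at most $(1+n^{-3})\nu(0)$. Together with (5), this gives
$$Prob\{T(A,f)>j\}\ge\big(1-(1+n^{-3})\nu(0)\big)^j-o(1),$$
uniformly for $j\le t$. Summing over $j$ yields $\bar T(A)\ge(1-e^{-a}-o(1))/\nu(0)$. As $a$ is arbitrary, Corollary 7 completes the proof. □

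## 5 A dominating subthreshold-seeker

To attain Theorem 10, an algorithm must spend evaluations on DESCENT, although these may be wasted on an unfavorable function. It must earn them back whatever the target set $S=\{x\mid f(x)\le y\}$ is. If the density of $S$ varies substantially between blocks, stratified sampling gains on random search. Otherwise $S$ has a large boundary inside the blocks, and sampling near subthreshold points gains instead.

### 5.1 A probe with spare evaluations

Let $J\subseteq\mathcal X$ consist of $Mgr$ points. Divide it, in increasing order, into *cells* of $r$ points, and group consecutive cells into $M$ *blocks* of $g$ cells. A point is *low* if its value is at most a threshold $\theta$. To *check* a point $x$, choose u.a.r. among its own cell, the preceding cell, and the following cell, and evaluate a uniform point of the chosen cell. If that cell does not exist, evaluate $x$ again.

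**Algorithm 2** (Probe)**.**

```
procedure PROBE(J, θ, t, B)
    1. Draw t blocks u.a.r. without replacement;
       evaluate a uniform point of each.
    2. Evaluate t independent uniform points of J;
       N ← the number of these samples that are low.
    if N ≤ B then
        3. Check each of these N samples, then evaluate
           B − N independent uniform points of J.
        4. Make B spare evaluations anywhere in X.
    else
        Evaluate 2B independent uniform points of J.
    end if
end procedure
```

The gain from step 1 is measured by a quantitative form of Maclaurin's inequality [16].

**Lemma 12.** *Let $a_1,\dots,a_M\in[0,1]$ have mean $\varepsilon>0$ and variance $V=M^{-1}\sum_i(a_i-\varepsilon)^2$. Let $2\le t\le M$ and $\kappa:=M\varepsilon/(t-1)$. The expected product of $t$ of these numbers, drawn without replacement, is at most*
$$\varepsilon^t\exp\Big(-\frac{(t-1)V}{8\varepsilon(\kappa+1)}\Big).$$

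*Proof.* For $0<s\le1$, put $b_i:=(1-s)a_i+s\varepsilon$. Let $e_k$ denote the elementary symmetric polynomial of degree $k$. Let $H(s):=e_t(b)$, and let $H_{ij}$ be $e_{t-2}$ of the entries other than $b_i$ and $b_j$. Since $\partial_ie_t-\partial_je_t=(b_j-b_i)H_{ij}$,
$$H'(s)=\frac{1-s}{2M}\sum_{i\ne j}(a_i-a_j)^2H_{ij}.$$
Nonnegative entries satisfy $(k+1)e_{k+1}\le e_1e_k$. On the entries other than $b_i$ and $b_j$, this gives $e_{t-1}\le\kappa H_{ij}$ and $e_t\le\kappa^2H_{ij}$. Hence
$$H\le(\kappa+b_i)(\kappa+b_j)H_{ij}\le(\kappa+1)(\kappa+b_j)H_{ij}.$$
For every $j$ we have $\sum_i(a_i-a_j)^2\ge MV$. By convexity, $\sum_j(\kappa+b_j)^{-1}\ge M/(\kappa+\varepsilon)\ge M/(2\kappa)$. Therefore
$$(\ln H)'(s)\ge\frac{(1-s)MV}{4\kappa(\kappa+1)}.$$
Integrate over $(0,1]$ and use $H(1)=\binom Mt\varepsilon^t$. □

**Lemma 13** (Miss probability of the probe)**.** *Suppose that*
$$800\,gB\lambda\le t\le M/2,\qquad(t-1)^2\ge64MB. \tag{6}$$
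*Let $S\subseteq J$, and suppose that a point is low whenever its cell or an adjacent cell meets $S$. For every $k\le2t+2B$, the first $k$ evaluations of PROBE miss $S$ with probability at most $(1+n^{-2})(1-|S|/|J|)^k$, however the spare evaluations are made.*

*Proof.* Put $\delta:=|S|/|J|$ and $\varepsilon:=1-\delta$. We may assume $0<\delta<1$, so that $\varepsilon\ge1/n$. Let $a_i$ be the fraction of block $i$ outside $S$, and let $V$ be the variance of the $a_i$. Lemma 12 proves the claim for $k\le2t$.

Let $k>2t$. Write $\Lambda\varepsilon^t$ for the probability that step 1 misses $S$, so that $\Lambda\le1$. Write $W\varepsilon^{k-2t}$ for the probability that evaluations $2t+1,\dots,k$ miss $S$, given that the first $2t$ do. Then $W\le\varepsilon^{-2B}$, and we must show that $\Lambda W\le1+n^{-2}$.

*Case 1: $V\ge\varepsilon\delta/2$.* Lemma 12 gives $\ln(1/\Lambda)\ge(t-1)\delta/(16(\kappa+1))$. If $\kappa\ge1$, this is at least
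$$\frac{(t-1)^2\delta}{32M\varepsilon}\ge\frac{2B\delta}\varepsilon\ge2B\ln(1/\varepsilon).$$
If $\kappa<1$, then $\delta>1/2$, and it is at least $(t-1)/64\ge2B\lambda\ge2B\ln(1/\varepsilon)$. Either way, $\Lambda W\le1$.

*Case 2: $V<\varepsilon\delta/2$.* Condition on steps 1 and 2 missing $S$. The samples of step 2 are then independent and uniform on $J\setminus S$. Let $u$ be the probability that such a point is low. Let $\eta$ be the probability that its check hits $S$, given that it is low, with $\eta=0$ if $u=0$. Write $\delta_Q$ for the density of $S$ in a cell $Q$, and write $Q\sim Q'$ for equal or adjacent cells. The hypothesis on low points gives
$$\varepsilon u\eta=\frac1{3Mg}\sum_{Q\sim Q'}(1-\delta_Q)\delta_{Q'}, \tag{7}$$
where the sum is over ordered pairs.

The pairs inside block $i$ contribute at least $a_i(1-a_i)$ to this sum. To see this, draw an independent uniform point from each cell of the block. If the point of $Q$ is outside $S$ and that of another cell $Q'$ is in $S$, the same holds for some ordered adjacent pair. So the contribution of the block is at least $(1-\delta_Q)\delta_{Q'}$ for all distinct $Q,Q'$ in it. For $Q=Q'$, this product is itself a term of the sum. Averaging over $Q$ and $Q'$ proves the assertion.

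The mean of $a_i(1-a_i)$ is $\varepsilon\delta-V>\varepsilon\delta/2$. Thus (7) gives $u\eta\ge\delta/(6g)$. With $\xi:=tu$, (6) yields
$$\xi\eta\ge132\,B\lambda\delta. \tag{8}$$

The number $N$ is binomial with mean $\xi$. If $\xi\ge32B\lambda$, the Chernoff bound gives $Prob\{N\le B\}\le e^{-\xi/8}\le n^{-4B}$. Then $W\le1+n^{-4B}\varepsilon^{-2B}\le1+n^{-2}$.

Suppose instead that $\xi<32B\lambda$. By (8), $\eta\ge2\delta$, so $\delta\le1/2$ and $\beta:=(1-\eta)/\varepsilon\le1-\eta/2$. Given $N$, the checks hit $S$ independently with probability $\eta$. For $k\le2t+B$, it follows that $W\le1$, because $\beta\le1$. For larger $k$,
$$W\le Prob\{N>B\}+Prob\{N\le B\}\;\varepsilon^{-B}\,E[\beta^N\mid N\le B].$$
For $j<B$,
$$\frac{Prob\{N=j+1\}}{Prob\{N=j\}}\ge\frac{\xi(1-j/t)}{j+1}\ge\frac{\xi(1-j/B)}{j+1}.$$
The last expression is the corresponding ratio for the binomial law with $B$ trials and success probability $p:=\xi/(B+\xi)$. Hence $N$, conditioned on $N\le B$, stochastically dominates that law. Since $p\ge\xi/(33B\lambda)$, (8) gives
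$$E[\beta^N\mid N\le B]\le(1-p\eta/2)^B\le e^{-\xi\eta/(66\lambda)}\le e^{-2B\delta}\le\varepsilon^B.$$
Therefore $W\le1$. □

### 5.2 The algorithm and its performance

Put $r:=\lfloor(m^9/n)^{1/7}/\lambda^2\rfloor$. If $r<\lambda$, our algorithm is random search. Otherwise, set
$$t:=\lceil m^3\lambda^6/r^2\rceil,\qquad B:=r\lambda^{12},\qquad g:=\lfloor t/(800B\lambda)\rfloor,\qquad\theta:=5Kr,$$
and let $s$ be the largest power of two not exceeding $(r/\lambda)^2$.

A point $x$ is *cleared* if some evaluated point $z$ has $f(z)-K|x-z|\ge r$, which forces $f(x)\ge r$. Lemma 13 compares the probe with sampling with replacement. Removing some cleared points makes up the difference from random search.

**Algorithm 3** (Dominating subthreshold-seeker)**.**

```
procedure DOMINATING-SEEKER
    Run random search for t steps.
    if no value ≤ r was seen, or fewer than 5t odd points are cleared then
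        Continue with random search.
    else
        Choose a set Z of cleared odd points such that
            4t ≤ |Z| ≤ 5t and gr divides n − |Z|.
        J ← X \ Z
        Run PROBE(J, θ, t, B). Use the spare evaluations to run
            DESCENT(x, s) from each low sample x of its step 2,
            truncating or padding to exactly B evaluations.
        Evaluate J in uniformly random order, and then Z.
    end if
end procedure
```

**Theorem 14** (Matching upper bound)**.** *Fix $K$ and assume (1). The algorithm just described dominates random search, and its mean time is at most*
$$C\lambda^{10}\min\{m^3,\,n^{2/7}m^{3/7}\}.$$

*Proof.* If $r<\lambda$, then $(m^9/n)^{1/7}<\lambda^3$. Hence $m^3\le\lambda^6\tau$, and Corollary 7 applies.

*Parameters.* Let $r\ge\lambda$. Then $m\ge n^{1/9}$, and (1) gives
$$t\asymp\lambda^{10}\tau,\qquad n^{1/3}\le\tau\le n^{5/14},\qquad r\le m^{3/7}\le n^{1/14}.$$
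Consequently $s\le m^2$, $g\ge1$, $2B\le t$, and $gr\asymp t/\lambda^{13}$ with $gr\le t$. A suitable size for $Z$ therefore exists. The number of blocks satisfies $2t\le M\le Cn\lambda^{13}/t$. Moreover,
$$\frac{t^2}{MB}\ge\frac{c\,t^3}{nr\lambda^{25}}\ge\frac{c\,m^9}{nr^7\lambda^7}\ge c\lambda^7.$$
Thus (6) holds.

*Domination.* Fix any $f\in\mathcal L$ and any $y$ such that $S:=\{x\mid f(x)\le y\}$ is nonempty. The first $t$ steps are those of random search. It suffices to condition on a trace of these steps that misses $S$ and leads to the second branch.

Then $y<r$, so $S\subseteq J$. Consecutive points of $J$ are at distance at most $2$, because $Z$ contains only odd points. A point whose cell or an adjacent cell meets $S$ thus has value at most $y+4Kr\le\theta$, and Lemma 13 applies.

After $j$ misses, random search misses again with probability $\max\{0,1-|S|/(n-j)\}$. For $j<3t+2B\le|Z|$ we have $n-j\ge|J|+1$, and so
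$$1-\frac{|S|}{n-j}\ \ge\ 1-\frac{|S|}{|J|}+\frac1{n^2}\ \ge\ (1+n^{-2})\Big(1-\frac{|S|}{|J|}\Big).$$
By Lemma 13, the miss probability is at most that of random search after every step of the probe. In the final stage, the algorithm samples without replacement from $|J|\le n-(3t+2B)$ points that include $S$. Each of its conditional miss probabilities is again at most that of random search.

*Mean time.* Fix a typical $f$. We show that each of the following events has overwhelming probability.

- *A value at most $r$ is seen in the first $t$ steps.* By property 1, such values occupy a fraction at least $cr^3/m^3\ge c\lambda^6/t$ of $\mathcal X$.
- *Enough points are cleared.* By the symmetry $\nu(y)=\nu(m-y)$ and property 1, a fraction at least $1/2-o(1)$ of the values are at least $m/2$. Each of the first $t$ samples, with conditional probability at least $1/3$, has such a value and is more than $2\lambda$ from the ends and from all earlier samples. With overwhelming probability at least $t/4$ samples do so. They clear disjoint intervals of radius $\lambda$, which contain at least $\lambda t/4\ge5t$ odd points.
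- *The spare evaluations suffice.* The fraction of low points in $J$ is $O(r^3/m^3)$, so $N=O(r\lambda^6)$ by the Chernoff bound. Then $N\le B$, and by Lemma 6 all descents together use $O(r\lambda^{11})\le B$ evaluations.
- *Some sample $x$ of step 2 has a zero in $[x,x+s)$.* By Lemma 6, at least $cn\lambda^2/t$ points of $\mathcal X$ have this property. Only $|Z|=o(n/t)$ points were removed. All $t$ samples therefore fail with probability at most $e^{-c\lambda^2}$.

The sample in the last event has $f(x)\le\lambda\sqrt s\le r$, so it is low and its descent finds a zero. A minimizer is thus evaluated within $3t+2B\le4t$ steps with overwhelming probability. Since $T\le n$ once repetitions are skipped, the mean time is at most $4t+o(1)$. □

In particular, for $n^{1/9}\ln^4n\le m\le n^{1/6}$ the mean time is $o(\bar T(RS))$. The threshold in Theorem 11 is therefore sharp up to a polylogarithmic factor.

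## 6 Conclusions

For a fixed Lipschitz constant and $\ln^3n\le m\le n^{1/6}$, we determined how quickly a random member of PDLC can be minimized by an algorithm that dominates random search on the whole class. The answer is $\min\{m^3,n^{2/7}m^{3/7}\}$, compared with $m$ for unrestricted algorithms, both up to polylogarithmic factors in $n$. When $m$ is a power of $n$ below the ninth root, the class offers a polynomial speed-up on average, yet an algorithm that never loses obtains asymptotically none of it. Above the ninth root, part of the speed-up is available, and a subthreshold-seeker with stratified sampling attains the optimal exponent.

The results are asymptotic, and the logarithmic factors have not been optimized. They do not cover wider codomains, including those in the experiments of [5], or graphs other than paths.
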